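# Optimal Control of Semilinear Elliptic Equations with a Maximal Monotone Nonlinearity and Pointwise Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Fritz John conditions for the distributed control of the Dirichlet problem $Ay+\varphi(y)\ni u$ under convex constraints on the control and on the gradient of the state. Casas and Fernández obtained such conditions for $\varphi$ of class $C^1$. Keeping their other hypotheses, we allow $\varphi$ to be any maximal monotone graph through the origin. For a pointwise constraint $g(x,\nabla y(x))\le 0$ we require only that $g(x,0)\neq0$, which covers $|\nabla y|\le\delta$ with $\delta>0$. For a general convex constraint, $\varphi$ must be Lipschitz near the values taken by the optimal state at its critical points in the constrained region. An example shows that neither requirement can be omitted. The coefficient $\varphi'(y)$ of the adjoint equation becomes a measure, which we compute outside the critical set of the state.

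**Key Words.** Optimal control, Gradient constraints, Maximal monotone graphs, Optimality conditions, Capacitary measures.

**AMS Classification.** 49K20, 49J40, 35J61.

## 1. Introduction

Casas and Fernández [6, Theorem 4] established optimality conditions for the equation $Ay+\varphi(y)=u$, with $\varphi$ monotone and of class $C^1$, under convex constraints on $\nabla y$ in a compact subset of $\bar\Omega$. Later work on gradient constraints includes [7] for parabolic equations, [16] for regularization methods, [13] and [20] for finite elements, and [22] for polygonal domains. In these papers the state equation is linear or differentiable.

Nonsmooth equations have a separate literature: [2] and [18] for variational inequalities, [10] for $\varphi(t)=\max\{t,0\}$, and [9] for $\varphi(t)=\operatorname{sign}(t)|t|^\alpha$. Constraints on the values of the state are treated in [3] and [19]. We know of no corresponding result for pointwise constraints on the gradient. These raise a specific difficulty: the maximum principle bounds the solution of $Az+\varphi'(y)z=v$ whatever the size of $\varphi'$, but it does not bound $\nabla z$.

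We prove that, away from the critical points of $y$, the gradient of $z$ has a bound independent of $\varphi'$. This allows us to extend the theorem of [6] to maximal monotone graphs, and so to nonlinearities with jumps, infinite slopes, or a Cantor part, and to obstacle problems. For pointwise constraints that cannot be active at a zero gradient, no regularity of $\varphi$ and no assumption on the optimal state are needed (Theorem 3). For general convex constraints we exclude from the constrained region the critical points at whose level $\varphi$ is not Lipschitz (Theorem 2). There are no such points in the setting of [6]. On this exceptional set, the measure that replaces $\varphi'(y)$ is in general only estimated from below.

Several tools are borrowed. The regularization follows Barbu [2]. Capacitary measures were used as generalized derivatives for the obstacle problem in [21] and [1], and the surface term produced by a jump appears in [11]. The idea of separating the active set from the set where the equation is singular is used in [19]. Our estimate combines an exponential substitution familiar for Schrödinger operators [17] with an observation from the theory of laminates [8]: data that are rough in a single direction need not destroy gradient bounds.

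The problem is formulated in Section 2 and the optimality conditions are stated in Section 3. Section 4 contains the gradient estimate and the study of the adjoint equation. The proofs are completed in Section 5, and Section 6 gives the counterexample.

## 2. The Control Problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and bounded, with boundary $\Gamma$ of class $C^{1,1}$. Fix $n<r<\infty$. For $u\in L^r(\Omega)$ the state equation is

$$
\begin{cases}Ay+\xi=u,\quad \xi\in\varphi(y)&\text{a.e. in }\Omega,\\ y=0&\text{on }\Gamma,\end{cases}\tag{2.1}
$$

where $Ay=-\operatorname{div}(\mathcal A\nabla y)+a_0y$. The matrix $\mathcal A$ is Lipschitz in $\bar\Omega$ and uniformly elliptic, not necessarily symmetric, and $0\le a_0\in L^\infty(\Omega)$. We write $a(\cdot,\cdot)$ for the bilinear form of $A$. We assume that

$$
\varphi\ \text{is a maximal monotone graph in }\mathbb R\times\mathbb R,\qquad 0\in\varphi(0).\tag{2.2}
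$$

Given $y_d\in L^2(\Omega)$, $N\ge0$, and $1<\sigma<\infty$, put $\tau=\max\{\sigma,r\}$ and $U=L^\tau(\Omega)$. The problem is

$$
\text{(P)}\quad\begin{cases}\text{Minimize } J(u)=\dfrac12\displaystyle\int_\Omega|y_u-y_d|^2dx+\frac N\sigma\int_\Omega|u|^\sigma dx,\\[2mm] u\in K,\quad \nabla y_u\in C.\end{cases}
$$

Here $y_u$ solves (2.1), $K\subset U$ is nonempty, closed, and convex, $X\subset\bar\Omega$ is compact, and $C\subset C(X)^n$ is closed and convex with nonempty interior. We allow $X=\emptyset$, meaning that there is no state constraint. Local solutions are understood in the norm of $U$.

The constraint is called *pointwise* if

$$
C=\{\mathbf z\in C(X)^n:\ g(x,\mathbf z(x))\le0\ \ \forall x\in X\},\tag{2.3}
$$

with $g$ continuous on $X\times\mathbb R^n$ and convex in its second variable. The three examples in [6], namely $|\partial_{x_j}y|\le\delta_j$, $\partial_\nu y\ge\delta$, and $|\nabla y|\le\delta$, have this form. They satisfy $g(x,0)\ne0$ when the bounds are nonzero.

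We shall approximate $\varphi$ by $C^1$ functions. Its Yosida approximation $\psi_k$, of parameter $1/k$, is nondecreasing and $k$-Lipschitz. It satisfies $\psi_k(t)\in\varphi(t-\psi_k(t)/k)$, and $|\psi_k(t)|\le|s|$ for $s\in\varphi(t)$. Set

$$
\varphi_k(t)=k^2\int_0^{k^{-2}}[\psi_k(t+s)-\psi_k(s)]\,ds .
$$

Then $\varphi_k$ is nondecreasing and $C^1$, $\varphi_k(0)=0$, and $|\varphi_k-\psi_k|\le1/k$.

For $s\in\varphi(t)$, let $\underline D\varphi(t,s)$ and $\overline D\varphi(t,s)$ be the lower and upper limits, in $[0,+\infty]$, of the slopes of chords of the graph whose two endpoints tend to $(t,s)$. We say that $\varphi$ is *Lipschitz near $t$* if it is a single-valued Lipschitz function on a neighborhood of $t$ in $\mathbb R$. The statements below about sequences also apply to subsequences.

**Lemma 1.**

(i) *If $s\in\varphi(t)$, then $|\varphi_k(t)|\le|s|+1$.*

(ii) *If $t_k\to t$ and $\varphi_k(t_k)\to s\in\mathbb R$, then $s\in\varphi(t)$, and every cluster point of $\{\varphi_k'(t_k)\}$ lies between $\underline D\varphi(t,s)$ and $\overline D\varphi(t,s)$.*

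(iii) *If $\varphi$ is Lipschitz near $t$, then $\varphi_k$ and $\varphi'_k$ are bounded near $t$, uniformly for large $k$.*

*Proof.* Part (i) is immediate. The points $(t'-\psi_k(t')/k,\psi_k(t'))$, for $t'=t_k$ and $t'=t_k+k^{-2}$, are distinct, belong to the graph, and tend to $(t,s)$. If $\ell_k$ is the slope of their chord, then $1/\varphi_k'(t_k)=1/\ell_k+1/k$. This gives (ii). Part (iii) follows from (i) and (ii) by contradiction. □

Let $y_{k,u}$ be the state associated with $\varphi_k$. By [6, Theorems 1 and 2, (2.5), (2.6)], the map $u\mapsto y_{k,u}$ is $C^1$ from $L^r(\Omega)$ to $W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$, with derivative $(A+\varphi_k'(y_{k,u}))^{-1}$, and

$$
\|\varphi_k(y_{k,u})\|_{L^r}\le\|u\|_{L^r},\qquad \|y_{k,u}\|_{W^{2,r}}\le c\|u\|_{L^r},\tag{2.4}
$$

with $c$ independent of $k$. The next result is classical in substance; see [2] and [5].

**Theorem 1.** *For $u\in L^r(\Omega)$, problem (2.1) has a unique solution $(y_u,\xi_u)\in W^{2,r}(\Omega)\times L^r(\Omega)$. If $u_k\rightharpoonup u$ in $L^r(\Omega)$, then $y_{k,u_k}$ and $y_{u_k}$ converge to $y_u$ weakly in $W^{2,r}(\Omega)$ and strongly in $C^1(\bar\Omega)$. If $u_k\to u$ strongly, then $\varphi_k(y_{k,u_k})\to\xi_u$ in $L^2(\Omega)$.*

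*Proof.* Put $y_k=y_{k,u_k}$ and $\zeta_k=\psi_k(y_k)$. By (2.4), along a subsequence, $y_k\to y$ in the stated senses, while $\zeta_k$ and $\varphi_k(y_k)$ have a common weak limit $\xi$ in $L^r(\Omega)$. Since $\zeta_k\in\varphi(y_k-\zeta_k/k)$, maximal monotonicity gives $\xi\in\varphi(y)$. Thus $(y,\xi)$ solves (2.1) and inherits (2.4). Monotonicity gives uniqueness, hence convergence of the whole sequence. The same argument applies to $y_{u_k}$.

For the last assertion, first let $u_k=u$. The equations imply $\int_\Omega(\varphi_k(y_k)-\xi_u)(y_k-y_u)\,dx\le0$. Together with the monotonicity of $\varphi$, this gives

$$
\int_\Omega(\zeta_k-\xi_u)\zeta_k\,dx\le k\int_\Omega(\zeta_k-\xi_u)(y_k-y_u)\,dx\le\|y_k-y_u\|_{L^1}\to0 .
$$

Hence the convergence is strong in $L^2(\Omega)$. In general, testing with approximations of the sign function yields

$$
\|\varphi_k(y_{k,u_k})-\varphi_k(y_{k,u})\|_{L^1}\le\|u_k-u\|_{L^1},
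$$

and interpolation with (2.4) completes the proof. □

Consequently, the direct method provides a solution of (P) under the assumptions of [6, Theorem 3]: there is a feasible control, and either $K$ is bounded in $L^r(\Omega)$ with $\sigma\le r$, or $N>0$ and $\sigma\ge r$.

## 3. Optimality Conditions

Fix a control $\bar u$, write $(\bar y,\bar\xi)=(y_{\bar u},\xi_{\bar u})$, and introduce the compact sets

$$
Z=\{x\in\bar\Omega:\nabla\bar y(x)=0\},\qquad T=\{x\in\bar\Omega:\varphi\text{ is not Lipschitz near }\bar y(x)\},\qquad \Sigma=Z\cap T.
$$

The set $\bar y(\Omega\setminus Z)$ is open, so it lies in the interior $I$ of the domain of $\varphi$. On $I$ we write $\varphi(t)=[\varphi_-(t),\varphi_+(t)]$ and denote the Stieltjes measure of $\varphi$ by $d\varphi$. Define a Radon measure $m_0$ in $\Omega\setminus Z$ by

$$
\int w\,dm_0=\int_I\left(\int_{\{\bar y=t\}}\frac{w}{|\nabla\bar y|}\,dS\right)d\varphi(t),\qquad w\in C_c(\Omega\setminus Z).\tag{3.1}
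$$

For locally absolutely continuous $\varphi$, the coarea formula gives $m_0=\varphi'(\bar y)\,dx$.

Let $\mathcal M_0(\Omega)$ be the set of nonnegative Borel measures, possibly infinite, that vanish on sets of zero $H^1$-capacity. Sobolev functions are identified with their quasi-continuous representatives. For $m\in\mathcal M_0(\Omega)$ and $v\in H^{-1}(\Omega)$, the Lax–Milgram theorem gives a unique $z=S_mv$ in $V_m=H_0^1(\Omega)\cap L^2(m)$ such that

$$
a(z,w)+\int_\Omega zw\,dm=\langle v,w\rangle\qquad\forall w\in V_m.\tag{3.2}
$$

**Definition 1.** The set $\mathscr L(\bar u)$ consists of the measures $m\in\mathcal M_0(\Omega)$ with the following properties:

- (L1) $m=m_0$ in $\Omega\setminus Z$.
- (L2) $m=\chi\,dx$ in $\Omega\setminus T$, where $\underline D\varphi(\bar y,\bar\xi)\le\chi\le\overline D\varphi(\bar y,\bar\xi)$.
- (L3) $\int_\Omega\underline D\varphi(\bar y,\bar\xi)\,w^2dx\le\int_\Omega w^2dm$ for all $w\in V_m$, with $\infty\cdot0=0$.

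Jumps of $\varphi$ produce the set of interfaces

$$
E=\{x\in\Omega\setminus Z:\ \varphi_-(\bar y(x))<\varphi_+(\bar y(x))\}.
$$

Let $z=S_mv$, with $m\in\mathscr L(\bar u)$ and $v\in L^r(\Omega)$. In Section 4 we show that $z$ is locally Lipschitz in $\bar\Omega\setminus\Sigma$. At $x\in E$, its gradient has essential limits $\nabla^\pm z(x)$ from the two sides $\{\pm(\bar y-\bar y(x))>0\}$. At every other point of $\bar\Omega\setminus\Sigma$ it has a full essential limit, denoted by $\nabla z(x)=\nabla^\pm z(x)$.

We write $M(X)^n$ for the dual of $C(X)^n$ and $L^{t,\infty}(\Omega)$ for the weak Lebesgue space.

**Theorem 2.** *Assume (2.2), and let $\bar u$ be a local solution of* (P) *such that $X\cap\Sigma=\emptyset$. Then there exist $\bar\lambda\ge0$, $m\in\mathscr L(\bar u)$, $\bar p\in L^{n/(n-1),\infty}(\Omega)$, and $\boldsymbol\mu^+,\boldsymbol\mu^-\in M(X)^n$ such that, with $\boldsymbol\mu=\boldsymbol\mu^++\boldsymbol\mu^-$,*

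$$
\bar\lambda+\|\boldsymbol\mu\|_{M(X)^n}>0,\tag{3.3}
$$

$$
\int_\Omega\bar pv\,dx=\bar\lambda\int_\Omega(\bar y-y_d)S_mv\,dx+\sum_\pm\int_X\nabla^\pm S_mv\cdot d\boldsymbol\mu^\pm\qquad\forall v\in L^r(\Omega),\tag{3.4}
$$

$$
\int_X(\mathbf z-\nabla\bar y)\cdot d\boldsymbol\mu\le0\qquad\forall\mathbf z\in C,\tag{3.5}
$$

$$
\int_\Omega(\bar p+\bar\lambda N|\bar u|^{\sigma-2}\bar u)(u-\bar u)\,dx\ge0\qquad\forall u\in K.\tag{3.6}
$$

*If $X\cap E=\emptyset$ and, for this $m$, some $u_0\in K$ satisfies*

$$
\nabla\bar y+\nabla S_m(u_0-\bar u)\in\operatorname{int}C,\tag{3.7}
$$

*then we can take $\bar\lambda=1$.*

For pointwise constraints, the hypothesis on $\bar y$ can be replaced by one on the data alone.

**Theorem 3.** *Assume (2.2), and let $C$ have the form (2.3) with $g(x,0)\ne0$ for all $x\in X$. Then every local solution of* (P) *satisfies (3.3)–(3.6), with multipliers in the same classes. The measures $\boldsymbol\mu^\pm$ are concentrated on the active set*

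$$
X_a=\{x\in X:g(x,\nabla\bar y(x))=0\},
$$

*which is disjoint from $Z$, and*

$$
(\mathbf z-\nabla\bar y)\cdot\boldsymbol\mu^\pm\le0\quad\text{as measures},\qquad\forall\mathbf z\in C.\tag{3.8}
$$

*Suppose further that $g(x,0)<0$ on $X$, and that $\bar u+v\in K$ for all sufficiently small $v\in U$ supported in a fixed neighborhood of $X_a$ (for instance, $K=U$). Then we can take $\bar\lambda=1$.*

Both theorems are proved in Section 5. We first describe some particular cases.

**Remark 1.** If $\varphi\in C^1(\mathbb R)$, then $\Sigma=E=\emptyset$ and $m=\varphi'(\bar y)\,dx$. Identity (3.4) is then the transposition form of the adjoint boundary value problem in [6, Theorem 6 and Corollary 3]. Thus Theorem 2 contains [6, Theorem 4].

The space $L^{n/(n-1),\infty}(\Omega)$ is contained in all the spaces $L^t(\Omega)$, $t<n/(n-1)$, obtained there. For smooth $\varphi$ this endpoint is to be expected from Green function estimates [15]. It cannot be replaced by $L^{n/(n-1)}(\Omega)$: for the Laplacian and $X=\{x_0\}\subset\Omega$, a nonzero multiplier gives $\bar p$ a singularity of order $|x-x_0|^{1-n}$.

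**Remark 2.** If $Z$ has measure zero and $\Sigma\cap\Omega$ has capacity zero, then $m$ is completely determined by (3.1). This applies whenever $\bar y$ has finitely many critical points.

In every case, $\bar p=0$ a.e. where $\underline D\varphi(\bar y,\bar\xi)=+\infty$. Indeed, (L3) implies $S_mv=0$ when $v$ vanishes outside that set. For an obstacle problem this is the usual relation $\bar\xi\bar p=0$.

**Corollary 1.** *Assume (2.2) and consider the constraint $|\nabla y|\le\delta$ on $X$, with $\delta>0$. Every local solution satisfies (3.3)–(3.6) with $\boldsymbol\mu^\pm=\delta^{-1}\nabla\bar y\,\bar\mu^\pm$, where $\bar\mu^\pm$ are nonnegative measures concentrated on $\{x\in X:|\nabla\bar y(x)|=\delta\}$. If $K=U$, we can take $\bar\lambda=1$.*

*Proof.* Apply Theorem 3 and write $\boldsymbol\mu^\pm=\mathbf n^\pm\bar\mu^\pm$, with $\bar\mu^\pm=|\boldsymbol\mu^\pm|$ and $|\mathbf n^\pm|=1$. Using a countable dense set of constant vectors $|\mathbf z|\le\delta$ in (3.8), we get $\nabla\bar y\cdot\mathbf n^\pm\ge\delta$ almost everywhere for $\bar\mu^\pm$. Hence $\mathbf n^\pm=\nabla\bar y/\delta$. □

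For the equation studied by Christof [9], the measure can be identified on $\Sigma$ as well. The proof is given at the end of Section 5.

**Corollary 2.** *Let $A=-\Delta$ and $\varphi(t)=\operatorname{sign}(t)|t|^\alpha$, with $0<\alpha<1$. Under the hypotheses of either Theorem 2 or Theorem 3, relations (3.3)–(3.6) hold with $m=\alpha|\bar y|^{\alpha-1}dx$, the density being $+\infty$ where $\bar y=0$.*

## 4. Study of the Linearized and Adjoint Equations

We first show how (3.1) arises.

**Lemma 2.** *If $u_k\to\bar u$ in $L^r(\Omega)$ and $y_k=y_{k,u_k}$, then $\varphi_k'(y_k)\to m_0$ in $\mathcal D'(\Omega\setminus Z)$.*

*Proof.* Let $w\in\mathcal D(\Omega\setminus Z)$. The fields $\mathbf V_k=w\nabla y_k/|\nabla y_k|^2$ are defined for large $k$ and converge weakly in $W^{1,r}$ to $\mathbf V=w\nabla\bar y/|\nabla\bar y|^2$. By Theorem 1,

$$
\int_\Omega w\varphi_k'(y_k)\,dx=-\int_\Omega\varphi_k(y_k)\operatorname{div}\mathbf V_k\,dx\to-\int_\Omega\bar\xi\operatorname{div}\mathbf V\,dx .
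$$

Choose $[t_1,t_2]\subset I$ containing $\bar y(\operatorname{supp}w)$. The set $E$ is a countable union of $C^1$ hypersurfaces, so it is negligible. Therefore

$$
\bar\xi=\varphi_-(t_1)+\int_{[t_1,t_2]}1_{\{\bar y>t\}}\,d\varphi(t)\qquad\text{a.e. on }\operatorname{supp}w.
$$

Fubini's theorem and the divergence theorem on $\{\bar y>t\}$ identify the limit with (3.1). □

Below, $\operatorname{curl}\mathbf F$ is the matrix $(\partial_iF_j-\partial_jF_i)$. We use the $W^{2,s}$ solvability and estimate, $1<s<\infty$, for the Dirichlet problem with Lipschitz coefficients in a $C^{1,1}$ domain [14, Theorem 9.15 and Lemma 9.17]. The following estimate is of div–curl type.

**Lemma 3.** *Let $\mathbf F\in L^\infty(\mathbb R^n)^n$ vanish outside $\Omega$, with $\operatorname{curl}\mathbf F\in L^r(\mathbb R^n)$. Let $G\in H_0^1(\Omega)$ solve $\operatorname{div}(\mathcal A\nabla G)=\operatorname{div}(\mathcal A\mathbf F)$ in $\Omega$. Then*

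$$
\|\nabla G-\mathbf F\|_{W^{1,r}(\Omega)}\le c\,(\|\mathbf F\|_{L^r}+\|\operatorname{curl}\mathbf F\|_{L^r}).\tag{4.1}
$$

*Proof.* Take an open cube $Q\supset\bar\Omega$. Let $\pi$ be the periodic solution, of mean zero, of $\Delta\pi=\operatorname{div}\mathbf F$. The field $\mathbf R=\mathbf F-\nabla\pi$ satisfies

$$
\Delta R_j=\sum_i\partial_i(\partial_iF_j-\partial_jF_i).
$$

By the Calderón–Zygmund inequality, the $W^{1,r}(Q)$ norms of $\pi$ and $\mathbf R$ are bounded by the right-hand side of (4.1).

In $Q\setminus\bar\Omega$ we have $\nabla\pi=-\mathbf R$. Hence the restriction of $\pi$ to this Lipschitz open set has an extension $\tilde\pi\in W^{2,r}(Q)$ with a bound of the same form. Since $\pi-\tilde\pi$ vanishes outside $\Omega$, the function $\zeta=G-\pi+\tilde\pi$ belongs to $H_0^1(\Omega)$. Moreover,

$$
\nabla G-\mathbf F=\nabla\zeta-(\nabla\tilde\pi+\mathbf R).
$$

Thus $\operatorname{div}(\mathcal A\nabla\zeta)=\operatorname{div}(\mathcal A(\nabla\tilde\pi+\mathbf R))\in L^r(\Omega)$, and the $W^{2,r}$ estimate for $\zeta$ proves (4.1). □

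Fix a relatively open set $O\subset\bar\Omega$ with $\bar O\cap\Sigma=\emptyset$. Choose $\beta\in C^\infty(\bar\Omega)$ equal to $1$ near $\bar O\cap T$ and to $0$ near $Z$. We treat simultaneously the triples $(y,\xi,m)$ of the following two kinds:

$$
\begin{aligned}&(y_{k,u},\ \varphi_k(y_{k,u}),\ \varphi_k'(y_{k,u})\,dx),&&k\ge k_0,\quad\|u-\bar u\|_{L^r}\le\rho,\\ &(\bar y,\ \bar\xi,\ m),&&m\in\mathscr L(\bar u).\end{aligned}\tag{4.2}
$$

For each of them put

$$
\mathbf b=\beta\,\frac{\nabla y}{\mathcal A\nabla y\cdot\nabla y}.
$$

**Lemma 4.** *There exist $k_0$, $\rho>0$, and $M$ such that every triple (4.2) admits a Lipschitz function $G$, vanishing on $\Gamma$, with*

$$
\nabla G=\mathbf h+\xi\mathbf b\quad\text{in }\Omega,\qquad \operatorname{div}(\mathcal A\nabla G)=\operatorname{div}(\xi\mathcal A\mathbf b)=m+f\quad\text{in }O\cap\Omega,\tag{4.3}
$$

$$
\|\xi\|_{L^\infty(O\cup\operatorname{supp}\beta)}+\|\mathbf b\|_{W^{1,r}(\Omega)}+\|\mathbf h\|_{W^{1,r}(\Omega)}+\|f\|_{L^r(O)}\le M.\tag{4.4}
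$$

*Proof.* By Theorem 1, we can choose $k_0$ and $\rho$ so that all the states in (4.2) are as close to $\bar y$ in $C^1(\bar\Omega)$ as we wish. Then $|\nabla y|$ is bounded below on $\operatorname{supp}\beta$, and (2.4) bounds $\mathbf b$ in $W^{1,r}(\Omega)$. Steps 1 and 2 concern triples of the first kind.

*Step 1: Bound for $\xi$.* We claim that $y\le t^*$ on $\operatorname{supp}\beta$, for a fixed $t^*$ in the domain of $\varphi$.

If $\max\bar y>0$, this maximum is attained only in $Z$. The domain of $\varphi$ contains $[0,\max\bar y)$, so a number slightly below the maximum will do.

If $\max\bar y=0$, then $\bar y<0$ in $\Omega\setminus Z$ and $\partial_\nu\bar y>0$ on $\Gamma\setminus Z$. Hence $\bar y\le-c\operatorname{dist}(\cdot,\Gamma)$ on $\operatorname{supp}\beta$ for some $c>0$. Since $|y-\bar y|\le\|\nabla(y-\bar y)\|_\infty\operatorname{dist}(\cdot,\Gamma)$, we can take $t^*=0$.

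A lower bound is obtained in the same way. Monotonicity and Lemma 1(i) now bound $\xi$ on $\operatorname{supp}\beta$. The compact set $\bar O\cap\operatorname{supp}(1-\beta)$ does not meet $T$, so Lemma 1(iii) bounds both $\xi$ and $\varphi_k'(y)$ there.

*Step 2: Construction of $G$.* The field $\mathbf F=\xi\mathbf b$ belongs to $W_0^{1,r}(\Omega)^n$, because $\varphi_k(0)=0$. Extend it by zero. As $\nabla\xi=\varphi_k'(y)\nabla y$ is parallel to $\mathbf b$,

$$
\operatorname{curl}\mathbf F=\xi\operatorname{curl}\mathbf b,\qquad \operatorname{div}(\mathcal A\mathbf F)=\beta\varphi_k'(y)+\xi\operatorname{div}(\mathcal A\mathbf b).\tag{4.5}
$$

The derivative of $\varphi_k$ is absent from the first identity. Therefore Lemma 3 gives $G$ with $\mathbf h=\nabla G-\mathbf F$ uniformly bounded in $W^{1,r}(\Omega)\subset C(\bar\Omega)$. Relations (4.3) and (4.4) hold with

$$
f=\xi\operatorname{div}(\mathcal A\mathbf b)-(1-\beta)\varphi_k'(y).
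$$

*Step 3: Triples of the second kind.* Take $u=\bar u$ and let $k\to\infty$. The bound for $\xi$ passes to $\bar\xi$, and the fields $\mathbf F$ converge in $L^2$ to $\bar\xi\bar{\mathbf b}$, where $\bar{\mathbf b}$ corresponds to $\bar y$. The curl of the limit thus belongs to $L^r(\mathbb R^n)$. By Lemma 2 and (4.5),

$$
\operatorname{div}(\bar\xi\mathcal A\bar{\mathbf b})=\beta m_0+\bar\xi\operatorname{div}(\mathcal A\bar{\mathbf b}).
$$

By (L1) and (L2), $m=\beta m_0+(1-\beta)\chi\,dx$ in $O\cap\Omega$, with $(1-\beta)\chi$ bounded there independently of $m$. We conclude again by Lemma 3. □

The measure can now be removed from the linearized equation by a change of unknown.

**Theorem 4.** *Let $\eta\in C^\infty(\bar\Omega)$ have support in $O$, and let $n/2<q\le r$. There is a constant $c$ such that, for all triples (4.2) and all $v\in L^q(\Omega)$, the function $z=S_mv$ satisfies*

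$$
\|z\|_{H_0^1}+\|z\|_{L^\infty}+\|\eta e^{-G}z\|_{W^{2,q}(\Omega)}\le c\|v\|_{L^q}.\tag{4.6}
$$

*Proof.* Test (3.2) with $\operatorname{sign}(z)(|z|-t)^+$, $t\ge0$. The term containing $m$ is nonnegative, so Stampacchia's argument bounds the first two norms independently of $m$.

By (4.3), the restriction of $m$ to $O\cap\Omega$ is a nonnegative Radon measure in $H^{-1}(O\cap\Omega)$. Such a measure acts on $H_0^1$ by integration [4]. Hence every $\zeta\in H_0^1(O\cap\Omega)$ is $m$-integrable and

$$
\int\zeta\,dm=-\int(\mathcal A\nabla G\cdot\nabla\zeta+f\zeta)\,dx.
$$

In particular, Lipschitz functions supported in $O$ and vanishing on $\Gamma$ belong to $V_m$.

Let $\theta,w\in H_0^1(\Omega)$, one of them being Lipschitz with support in $O$. Taking $\zeta=e^G\theta w$ and expanding the derivatives, we obtain

$$
a(e^G\theta,w)+\int_\Omega e^G\theta w\,dm=a(\theta,e^Gw)-\int_O(\mathbf d\cdot\nabla\theta+d_0\theta)e^Gw\,dx,\tag{4.7}
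$$

where

$$
\mathbf d=(\mathcal A+\mathcal A^T)\nabla G,\qquad d_0=\mathcal A\nabla G\cdot\nabla G+f.
$$

These coefficients are uniformly bounded in $L^\infty(O)$ and $L^r(O)$, respectively. For $\theta=e^{-G}z$, relations (3.2) and (4.7) give

$$
A\theta=e^{-G}v+\mathbf d\cdot\nabla\theta+d_0\theta\qquad\text{in }O\cap\Omega .
$$

Let $\min\{2,q\}\le s\le q$. Then $W^{2,s}(\Omega)\subset H^1(\Omega)$, so weak and strong solutions of the Dirichlet problem with data in $L^s(\Omega)$ coincide. Applying the $W^{2,s}$ estimate to $\eta\theta$ and using the bound for $\|\theta\|_\infty$, we find

$$
\|\eta\theta\|_{W^{2,s}}\le c\,(\|v\|_{L^q}+\|\nabla\theta\|_{L^s(\operatorname{supp}\eta)}).
$$

Start with $s=\min\{2,q\}$. Sobolev's inequality and finitely many nested cutoff functions raise $s$ to $q$. □

For $v\in L^r(\Omega)$, Theorem 4 and (4.3) give the decomposition

$$
\nabla z=\mathbf q+\xi z\mathbf b\quad\text{a.e. in }O,\qquad \mathbf q=e^G\nabla(e^{-G}z)+z\mathbf h.\tag{4.8}
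$$

On compact subsets of $O$, the Lipschitz norm of $z$ and the $C^{0,1-n/r}$ norm of $\mathbf q$ are at most $c\|v\|_{L^r}$, uniformly over (4.2).

For a triple of the second kind, the limits announced in Section 3 follow from (4.8) and the inclusion $\bar\xi\in\varphi(\bar y)$. At points of $O$ they are

$$
\nabla^\pm z=\begin{cases}\mathbf q+\varphi_\pm(\bar y)z\bar{\mathbf b}&\text{in }\Omega\setminus Z,\\ \mathbf q&\text{on }\Gamma\cup Z.\end{cases}\tag{4.9}
$$

The second line holds because $\bar\xi\bar{\mathbf b}$ is bounded, $z=0$ on $\Gamma$, and $\bar{\mathbf b}=0$ near $Z$. These are Borel functions. Being essential limits of $\nabla z$, they do not depend on $O$ or $\beta$, and their common restriction to $\bar\Omega\setminus(\Sigma\cup E)$ is continuous.

**Theorem 5.** *Let $m\in\mathscr L(\bar u)$ and $\bar\lambda\ge0$, and let $\boldsymbol\mu^\pm\in M(X)^n$ have supports disjoint from $\Sigma$. Then (3.4) has a unique solution $\bar p\in L^{r'}(\Omega)$, where $1/r+1/r'=1$. Moreover, $\bar p\in L^{n/(n-1),\infty}(\Omega)$.*

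*Proof.* Choose $O$ and $\eta$ with $\eta=1$ near both supports. By (4.6) and (4.8), the right-hand side of (3.4) is a bounded linear form on $L^r(\Omega)$. This gives existence and uniqueness.

Fix $q\in(n/2,n)$ and define $\gamma$ by $1/n=(1-\gamma)/q+\gamma/r$. The Sobolev and Gagliardo–Nirenberg inequalities give

$$
\|\nabla\zeta\|_\infty\le c\|\zeta\|_{W^{2,q}}^{1-\gamma}\|\zeta\|_{W^{2,r}}^\gamma.
$$

For a measurable set $B\subset\Omega$, take $v=1_B\operatorname{sign}\bar p$, $z=S_mv$, and $\zeta=\eta e^{-G}z$. By (4.6), both $\|\nabla\zeta\|_\infty$ and $\|z\|_\infty$ are at most $c|B|^{1/n}$. Hence (3.4) and (4.8) imply $\int_B|\bar p|\,dx\le c|B|^{1/n}$. The choice $B=\{|\bar p|>t\}$ gives $|B|\le(c/t)^{n/(n-1)}$. □

## 5. Proof of Theorems 2 and 3

We use two known results. The first is the multiplier rule [6, Theorem 7]. Let $\hat u$ minimize $F$ over $\{u\in\hat K:H(u)\in C\}$, where $\hat K\subset U$ is convex, and $F:U\to\mathbb R$ and $H:U\to C(X)^n$ are Gâteaux differentiable at $\hat u$. Then there exist $\lambda\ge0$ and $\boldsymbol\mu\in M(X)^n$, with $\lambda+\|\boldsymbol\mu\|=1$, such that

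$$
\begin{aligned}\langle\boldsymbol\mu,\mathbf z-H(\hat u)\rangle&\le0&&\forall\mathbf z\in C,\\ \lambda F'(\hat u)(u-\hat u)+\langle\boldsymbol\mu,H'(\hat u)(u-\hat u)\rangle&\ge0&&\forall u\in\hat K.\end{aligned}\tag{5.1}
$$

The second is the compactness theorem of Dal Maso and Garroni [12], which does not require symmetry of $\mathcal A$. Every sequence $\{m_k\}\subset\mathcal M_0(\Omega)$ has a subsequence for which there is $m\in\mathcal M_0(\Omega)$ with

$$
S_{m_k}v_k\rightharpoonup S_mv\ \text{ in }H_0^1(\Omega)\quad\text{whenever }v_k\to v\text{ in }H^{-1}(\Omega).\tag{5.2}
$$

Its usual statement has $v_k=v$ and $a_0=0$. Uniform coercivity permits varying data, and the term $a_0z$ can then be moved to the right-hand side.

**Lemma 5.** *Let $u_k\to\bar u$ in $L^r(\Omega)$, and put $c_k=\varphi_k'(y_{k,u_k})$ and $m_k=c_k\,dx$. If (5.2) holds, then $m\in\mathscr L(\bar u)$.*

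*Proof.* Put $\xi_k=\varphi_k(y_{k,u_k})$. Passing to a subsequence, we may assume that $\xi_k\to\bar\xi$ a.e. and that $c_k\to\chi$ weakly* in $L^\infty$ on compact subsets of $\Omega\setminus T$. By Lemma 1 and Fatou's lemma, $\chi$ obeys the bounds in (L2). Together with Lemma 2, this shows that $c_k$ converges in $\mathcal D'(\Omega\setminus\Sigma)$ to a Radon measure $m_1$ satisfying (L1) and (L2).

Let $w\in\mathcal D(\Omega\setminus\Sigma)$ and choose $O\supset\operatorname{supp}w$. By (4.3),

$$
wc_k=w\operatorname{div}(\xi_k\mathcal A\mathbf b_k)-wf_k.
$$

The fields $\xi_k\mathbf b_k$ converge in $L^2$ and the functions $wf_k$ are bounded in $L^2$. Hence $\{wc_k\}$ is relatively compact in $H^{-1}(\Omega)$, and so converges there to $wm_1$. Since $w=S_{m_k}(Aw+wc_k)$, we deduce from (5.2) that $w=S_m(Aw+wm_1)$. Thus $\mathcal D(\Omega\setminus\Sigma)\subset V_m$, and

$$
\int w\tilde w\,dm=\int w\tilde w\,dm_1\qquad\forall w,\tilde w\in\mathcal D(\Omega\setminus\Sigma).
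$$

It follows that $m=m_1$ in $\Omega\setminus\Sigma$.

To prove (L3), let $v\in L^r(\Omega)$, $z_k=S_{m_k}v$, and $z=S_mv$. Then

$$
a(z_k,z_k)+\int_\Omega c_kz_k^2\,dx=\int_\Omega vz_k\,dx\to a(z,z)+\int_\Omega z^2dm.
$$

Weak lower semicontinuity, Lemma 1(ii), and Fatou's lemma give (L3) for $w=z$. These functions are dense in $V_m$. Indeed, every continuous linear form on $V_m$ can be written as $a(\cdot,w)+\int(\cdot)\,w\,dm$ with $w\in V_m$. If it vanishes on $S_m(L^r(\Omega))$, then $\int vw\,dx=0$ for all $v$, so $w=0$. A further use of Fatou's lemma extends (L3) to $V_m$. □

*Proof of Theorem 2.* Choose $O\supset X$ with $\bar O\cap\Sigma=\emptyset$. Let $B\subset U$ be a closed ball centered at $\bar u$ in which $\bar u$ is optimal.

*Step 1: Approximate problems.* Let $J_k$ be the cost obtained by replacing $y_u$ with $y_{k,u}$, and put

$$
F_k(u)=J_k(u)+\frac1\tau\|u-\bar u\|_U^\tau,\qquad H_k(u)=\nabla(y_{k,u}-y_{k,\bar u}+\bar y)|_X.
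$$

We minimize $F_k$ subject to $u\in K\cap B$ and $H_k(u)\in C$. The control $\bar u$ is feasible, so weak compactness provides a minimizer $u_k$.

By Theorem 1, any weak cluster point $\tilde u$ of $\{u_k\}$ is feasible for (P). Along the corresponding subsequence,

$$
J(\tilde u)+\frac1\tau\limsup\|u_k-\bar u\|_U^\tau\le\lim F_k(\bar u)=J(\bar u)\le J(\tilde u).
$$

Therefore $u_k\to\bar u$ in $U$ and $H_k(u_k)\to\nabla\bar y$ in $C(X)^n$. Write $y_k=y_{k,u_k}$, $\xi_k=\varphi_k(y_k)$, and $m_k=\varphi_k'(y_k)\,dx$.

*Step 2: Multipliers.* Let $(\lambda_k,\boldsymbol\mu_k)$ satisfy (5.1) at $u_k$. For large $k$, the point $u_k$ is interior to $B$, so the second inequality holds for all $u\in K$. By Lemma 5, we can take a subsequence such that (5.2) holds with $m\in\mathscr L(\bar u)$, $\lambda_k\to\bar\lambda$, and $\boldsymbol\mu_k\to\boldsymbol\mu$ weakly*. Relation (3.5) follows at once.

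If $C$ contains the closed ball of center $\mathbf z_0$ and radius $\varepsilon>0$, then

$$
\varepsilon(1-\lambda_k)=\varepsilon\|\boldsymbol\mu_k\|\le\langle\boldsymbol\mu_k,H_k(u_k)-\mathbf z_0\rangle\to\langle\boldsymbol\mu,\nabla\bar y-\mathbf z_0\rangle.
$$

This proves (3.3).

*Step 3: Splitting of $\boldsymbol\mu$.* Let $\hat{\boldsymbol\mu}_k$ be the image of $\boldsymbol\mu_k$ under $x\mapsto(x,\xi_k(x))$. By (4.4), these measures are supported in $X\times[-M,M]$. Along a further subsequence they have a weak* limit $\hat{\boldsymbol\mu}$, whose projection on $X$ is $\boldsymbol\mu$. By Lemma 1(ii), $s\in\varphi(\bar y(x))$ at every point $(x,s)$ of its support. On that support define the Borel function

$$
\kappa(x,s)=\frac{s-\varphi_-(\bar y(x))}{\varphi_+(\bar y(x))-\varphi_-(\bar y(x))}\quad\text{if }x\in E,\qquad\kappa(x,s)=1\quad\text{otherwise}.
$$

Then $0\le\kappa\le1$. Let $\boldsymbol\mu^+$ and $\boldsymbol\mu^-$ be the projections on $X$ of $\kappa\hat{\boldsymbol\mu}$ and $(1-\kappa)\hat{\boldsymbol\mu}$. Theorem 5 gives $\bar p$ satisfying (3.4).

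*Step 4: Passage to the limit.* Given $u\in K$, put $z_k=S_{m_k}(u-u_k)$ and $z=S_m(u-\bar u)$. By (5.2), $z_k\rightharpoonup z$ in $H_0^1(\Omega)$.

Near $X$, the functions $z_k$ and $\mathbf q_k=\nabla z_k-\xi_kz_k\mathbf b_k$ are bounded and equicontinuous, by the estimates following (4.8). Their limits in the sense of distributions are $z$ and $\mathbf q$, so they converge uniformly on $X$. Also, $\mathbf b_k\to\bar{\mathbf b}$ uniformly. Consequently,

$$
\int_X\nabla z_k\cdot d\boldsymbol\mu_k=\int(\mathbf q_k+sz_k\mathbf b_k)\cdot d\hat{\boldsymbol\mu}_k\to\int(\mathbf q+sz\bar{\mathbf b})\cdot d\hat{\boldsymbol\mu}.
$$

By (4.9), the last integrand equals $\kappa\nabla^+z+(1-\kappa)\nabla^-z$ on the support of $\hat{\boldsymbol\mu}$. The limit is therefore $\sum_\pm\int_X\nabla^\pm z\cdot d\boldsymbol\mu^\pm$. Moreover,

$$
F_k'(u_k)(u-u_k)\to\int_\Omega(\bar y-y_d)z\,dx+N\int_\Omega|\bar u|^{\sigma-2}\bar u\,(u-\bar u)\,dx.
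$$

Thus (5.1) and (3.4) yield (3.6).

Finally, assume $X\cap E=\emptyset$ and (3.7). If $\bar\lambda=0$, then $\boldsymbol\mu\ne0$, and (3.4), (3.5) give

$$
\int_\Omega\bar p(u_0-\bar u)\,dx=\langle\boldsymbol\mu,\nabla S_m(u_0-\bar u)\rangle<0,
$$

contrary to (3.6). Hence we can divide $\bar p$ and $\boldsymbol\mu^\pm$ by $\bar\lambda$. □

*Proof of Theorem 3.* On the compact set $X\cap Z$, feasibility and the hypothesis imply $g(x,0)<0$. Thus, for small $\varepsilon>0$,

$$
X'=\{x\in X:g(x,\nabla\bar y(x))\ge-\varepsilon\}
$$

does not meet $Z$. Define $C'$ by (2.3) on $X'$. It has nonempty interior, because the restriction map $C(X)^n\to C(X')^n$ is onto, hence open.

By Theorem 1, the constraint holds automatically on $X\setminus X'$ for controls near $\bar u$. Therefore $\bar u$ is a local solution of the problem with $(X',C')$. Apply the preceding proof to that problem and extend the measures by zero.

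Let $\mathbf z\in C'$, and let $\omega:X'\times[-M,M]\to[0,1]$ be continuous. Since the constraint is pointwise,

$$
H_k(u_k)+\omega(\cdot,\xi_k)(\mathbf z-H_k(u_k))\in C'.
$$

Inserting this function in (5.1) and passing to the limit gives $\int\omega\,(\mathbf z-\nabla\bar y)\cdot d\hat{\boldsymbol\mu}\le0$. Hence $(\mathbf z-\nabla\bar y)\cdot\hat{\boldsymbol\mu}$ is a nonpositive measure. Multiplying by $\kappa$ or $1-\kappa$ and projecting, we obtain (3.8). Small perturbations of $\nabla\bar y$ of either sign are admissible near an inactive point, so $\boldsymbol\mu^\pm$ are concentrated on $X_a$.

Now impose the additional hypotheses and suppose that $\bar\lambda=0$. By (3.6), $\bar p=0$ in a neighborhood $O$ of $X_a$, which we can choose with $\bar O\cap Z=\emptyset$. Let $G$ be given by Lemma 4 for this $O$ and $(\bar y,\bar\xi,m)$. Take a smooth $\eta$ supported in $O$ and equal to $1$ near $X_a$. For $L>0$ put

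$$
\theta=\eta\sinh(L\bar y),\qquad z=e^G\theta.
$$

By (4.7), $z=S_mv$, where $v=e^G(A\theta-\mathbf d\cdot\nabla\theta-d_0\theta)\in L^r(\Omega)$ is supported in $O$. Hence (3.4) gives

$$
\sum_\pm\int_X\nabla^\pm z\cdot d\boldsymbol\mu^\pm=0.\tag{5.3}
$$

Since $g(\cdot,0)<0$, the set $C$ contains all constant vectors of length at most some $\varepsilon_0>0$. Write $\boldsymbol\mu^\pm=\mathbf n^\pm|\boldsymbol\mu^\pm|$. Then (3.8) implies $\nabla\bar y\cdot\mathbf n^\pm\ge\varepsilon_0$, and therefore

$$
\nabla^\pm z\cdot\mathbf n^\pm\ge e^G\cosh(L\bar y)\,(L\varepsilon_0-\|\nabla G\|_\infty)\qquad|\boldsymbol\mu^\pm|\text{-a.e.}
$$

For large $L$, (5.3) forces $\boldsymbol\mu^\pm=0$, contradicting (3.3). □

*Proof of Corollary 2.* The reduction to $X'$ allows us to assume $X\cap\Sigma=\emptyset$. The measure $m=\alpha|\bar y|^{\alpha-1}dx$ belongs to $\mathscr L(\bar u)$. By [9, Theorem 4.8], the map $u\mapsto y_u$ from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$ is Gâteaux differentiable at $\bar u$, with derivative $S_m$.

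Fix $v\in L^r(\Omega)$, choose $O\supset X$ as before, and let $Y\subset O$ be the closure of a smaller neighborhood of $X$. Since $\varphi_k\to\varphi$ locally uniformly, the functions $\xi$ in (4.2) are equicontinuous. By (4.8), the gradients of the corresponding solutions with datum $v$ lie in a compact convex subset of $C(Y)^n$.

Integrating along the segment from $\bar u$ to $\bar u+tv$ and letting $k\to\infty$, we see that $t^{-1}\nabla(y_{\bar u+tv}-\bar y)$ lies in the same set for small $t\neq0$. These quotients therefore converge uniformly on $Y$ to $\nabla S_mv$. Thus $u\mapsto\nabla y_u\in C(X)^n$ is Gâteaux differentiable at $\bar u$. Apply (5.1) directly to (P), restricted to a ball, and then Theorem 5 with $\boldsymbol\mu^+=\boldsymbol\mu$ and $\boldsymbol\mu^-=0$. □

## 6. A Counterexample

The conclusions of Theorems 2 and 3 can fail when their hypotheses are violated at a single point.

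Let $\Omega$ be the unit ball and $A=-\Delta$. Let $\varphi$ be the graph of the obstacle $y\ge-1$, so that $\varphi(t)=\{0\}$ for $t>-1$ and $\varphi(-1)=(-\infty,0]$. The control $\bar u=-2n$ has the state $\bar y=|x|^2-1$. Take

$$
X=\{x\in\bar\Omega:x_1\ge|x|/2\},\qquad g(x,\mathbf z)=2|x|^2-x\cdot\mathbf z,
$$

$$
N=0,\qquad\sigma=2,\qquad y_d=\bar y-1_X,\qquad K=\{u:\|u-\bar u\|_{L^r}\le1\}.
$$

Here $Z=\Sigma=\{0\}$, and $g(x,0)$ vanishes only at the origin.

The function $z_0=(|x|^2-1)(2-x_1)$ is negative in $\Omega$, vanishes on $\Gamma$, and satisfies

$$
x\cdot\nabla z_0=2|x|^2(2-x_1)+(1-|x|^2)x_1\ge|x|/2\qquad\text{on }X.
$$

Hence $C$ contains the closed ball of center $\nabla\bar y+\nabla z_0$ and radius $1/2$.

If $u$ is feasible, then $y_u-\bar y$ is nondecreasing along every radius contained in $X$. It is nonnegative at the origin and zero on $\Gamma$, so it vanishes on $X$. Therefore $J(u)-J(\bar u)=\frac12\|y_u-\bar y\|_{L^2}^2$, and $\bar u$ is a global solution.

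Since a point has capacity zero, $\mathscr L(\bar u)=\{0\}$. The linearized states are then of class $C^1(\bar\Omega)$, and (3.4) is meaningful for all measures on $X$.

Suppose that (3.4)–(3.6) hold with $\bar\lambda\geq0$. As $\bar u$ is interior to $K$, we have $\bar p=0$. Taking $v=-\Delta z_0$ in (3.4) and using (3.5), we obtain

$$
0=\bar\lambda\int_Xz_0\,dx+\int_X\nabla z_0\cdot d\boldsymbol\mu\le\bar\lambda\int_Xz_0\,dx-\tfrac12\|\boldsymbol\mu\|_{M(X)^n}.
$$

Since $\int_Xz_0\,dx<0$, this forces $\bar\lambda=0$ and $\boldsymbol\mu=0$. Thus (3.3) fails.

## References

1. Alphonse A, Wachsmuth G (2024) Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029
2. Barbu V (1984) Optimal Control of Variational Inequalities. Pitman, Boston
3. Bonnans JF, Casas E (1995) An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities. SIAM J Control Optim 33:274–298
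4. Brezis H, Browder FE (1979) A property of Sobolev spaces. Comm Partial Differential Equations 4:1077–1083
5. Brezis H, Strauss WA (1973) Semi-linear second-order elliptic equations in $L^1$. J Math Soc Japan 25:565–590
6. Casas E, Fernández LA (1993) Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state. Appl Math Optim 27:35–56
7. Casas E, Mateos M, Raymond JP (2001) Pontryagin's principle for the control of parabolic equations with gradient state constraints. Nonlinear Anal 46:933–956
8. Chipot M, Kinderlehrer D, Vergara Caffarelli G (1986) Smoothness of linear laminates. Arch Rational Mech Anal 96:81–96
9. Christof C (2024) Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities. arXiv:2406.03110
10. Christof C, Clason C, Meyer C, Walther S (2018) Optimal control of a non-smooth semilinear elliptic equation. Math Control Relat Fields 8:247–276
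11. Christof C, Meyer C (2019) Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. Set-Valued Var Anal 27:469–502
12. Dal Maso G, Garroni A (1994) New results on the asymptotic behavior of Dirichlet problems in perforated domains. Math Models Methods Appl Sci 4:373–407
13. Deckelnick K, Günther A, Hinze M (2009) Finite element approximation of elliptic control problems with constraints on the gradient. Numer Math 111:335–350
14. Gilbarg D, Trudinger NS (1983) Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer-Verlag, Berlin
15. Grüter M, Widman KO (1982) The Green function for uniformly elliptic equations. Manuscripta Math 37:303–342
16. Hintermüller M, Kunisch K (2009) PDE-constrained optimization subject to pointwise constraints on the control, the state, and its derivative. SIAM J Optim 20:1133–1156
17. Hoffmann-Ostenhof M, Hoffmann-Ostenhof T, Østergaard Sørensen T (2001) Electron wavefunctions and densities for atoms. Ann Henri Poincaré 2:77–100
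18. Mignot F (1976) Contrôle dans les inéquations variationelles elliptiques. J Funct Anal 22:130–185
19. Neitzel I, Wachsmuth G (2021) First-order conditions for the optimal control of the obstacle problem with state constraints. arXiv:2012.15324
20. Ortner C, Wollner W (2011) A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state. Numer Math 118:587–600
21. Rauls AT, Wachsmuth G (2020) Generalized derivatives for the solution operator of the obstacle problem. Set-Valued Var Anal 28:259–285
22. Wollner W (2012) Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains. SIAM J Control Optim 50:2117–2129
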